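# The Resolution Limit of Geometric Graph Filters and Neural Networks That Exceed It

Claude

*Autonomous unpublished manuscript*

**Abstract.** A graph built on $n$ random samples of a manifold can be used to approximate convolutional filters on that manifold. Known error bounds worsen as the filter becomes more discriminative, and graph neural networks (GNNs) have been hypothesized to escape this trade-off. We determine the trade-off exactly over a range of high frequencies, on every closed manifold of dimension $d\ge2$, for graphs whose degree can be as small as a power of $\log n$. Sampling spreads the $k$-th Laplace–Beltrami eigenvalue $\lambda_k$ into a Cauchy distribution of half-width $\Gamma=\pi(d+4)k\lambda_k/(2n)$. This gives an asymptotic formula for the approximation error. Bounded manifold filters with Lipschitz constant $A_h$ can all be approximated by graph filters if and only if $A_h\Gamma\to0$. The lower bound covers graph filters of every order, including filters fitted to the sample. We then construct ReLU GNNs on the same graph, with node degrees as an input, that exceed this limit by a factor that can be a power of $n$.

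## I. Introduction

Point clouds and sensor networks provide finitely many samples of a continuous domain. To process signals on such a domain, one joins nearby samples by edges and replaces the Laplace–Beltrami (LB) operator with the graph Laplacian. Manifold filters then become graph filters, and manifold neural networks become GNNs.

Wang, Ruiz and Ribeiro [1] bounded the error of this replacement. Their bound requires the filter to treat nearby frequencies alike, and it grows as that requirement is relaxed. They inferred a trade-off between approximation and discriminability, and hypothesized that nonlinearities alleviate it. A similar conjecture appears for graphons in [2].

An upper bound cannot establish either statement. How close can two manifold frequencies be before no graph filter separates them? Can a GNN on the same graph do better? This paper answers both questions for eigenvalue indices between $n^{d/(d+1)}$ and $n/\text{degree}$, up to logarithmic factors.

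**Contributions.** Our first result is a law for the spectrum of a sampled signal (Theorem 1). After a deterministic calibration of the frequency axis, the graph spectrum of the $k$-th manifold eigenfunction is asymptotically Cauchy, with center $\lambda_k$ and half-width
$$\Gamma=\frac{\pi(d+4)}{2}\,\frac{k}{n}\,\lambda_k.\tag{1}$$
Neither the curvature nor the connection radius enters this formula. It determines the approximation error of a filter, including the constant (Corollaries 1 and 2).

We next prove that $\Gamma$ is a barrier for all filters of the graph Laplacian, whatever their order and however they are trained (Theorem 2). Finally, we construct GNNs that approximate manifold filters far beyond this barrier, for every input signal in the frequency band (Theorem 3). Together these results separate graph filters from GNNs.

**Related Works.** Upper bounds for filters and networks on sampled spaces are given in [1], [3], [4]. The benefit of nonlinearities is studied in [5], [6] for filters constrained to be stable. Our lower bound puts no constraint on the filter.

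Spectral convergence rates for graph Laplacians appear in [7]–[10]. Among those that reach high frequencies, [9] gives relative eigenvalue error of order $\sqrt{\epsilon\lambda}$ on Euclidean domains, up to a logarithm when $d=2$. Here $\sqrt\epsilon$ is the connection radius. Under a gap condition, [10] bounds relative fluctuations by $(n\epsilon^{d/2})^{-1/2}$. We resolve the much smaller relative scale $\Gamma/\lambda\asymp(\epsilon\lambda)^{d/2}/(n\epsilon^{d/2})$, without a gap condition.

The closest predictions come from physics, where the broadening is called Rayleigh scattering. It was derived for Euclidean random matrices by formal expansions in [11], [12]. The constant in (1) is the one given by the first-order self-energy of [12]. Rigorous relatives include long-time homogenization of waves [13] and kinetic limits for random Schrödinger operators [14], [15].

Appendix D adapts the method of Black, Drogin and Hernández [16] for the Anderson model, which combines matrix concentration, $L^p$ resolvent bounds and a self-consistent equation. A geometric graph has neither independent entries nor translation invariance, so Appendices B and C first reduce it to an operator to which that method applies. Lifting graph signals by a transport map follows [7]. Our GNN implements the density normalization of Coifman and Lafon [17].

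**Organization.** Section II fixes definitions. Section III states the spectral law, and Section IV treats filters and GNNs. Section V discusses the results and their limits, and Section VI concludes. The theorems are proved in the Appendix.

## II. Preliminary Definitions

### A. Graph Filters and Graph Neural Networks

A signal on a graph with $n$ nodes is a vector in $\mathbb R^n$, with inner product $\langle\mathbf u,\mathbf v\rangle=n^{-1}\sum_iu_iv_i$. Let $\mathbf L$ be the graph Laplacian. The graph filter with frequency response $h:\mathbb R\to\mathbb R$ is the matrix $h(\mathbf L)$. It is a *one-hop* filter if $h$ is affine.

A GNN $\boldsymbol\Phi$ consists of layers
$$\mathbf x_l^p=\operatorname{ReLU}\Big(\sum_q h_l^{pq}(\mathbf L)\,\mathbf x_{l-1}^q\Big),$$
followed by a linear combination of the last features. Its width is the largest number of features in a layer.

### B. Manifold Filters

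Let $\mathcal M$ be a smooth, compact, connected submanifold of Euclidean space, without boundary, of dimension $d\ge2$ and volume one. Its LB operator $\mathcal L\ge0$ has eigenvalues $\lambda_i$ and orthonormal eigenfunctions $\phi_i$. The manifold filter with response $h$ is
$$h(\mathcal L)f=\sum_ih(\lambda_i)\langle f,\phi_i\rangle\phi_i.$$
Let $\alpha_d$ be the volume of the unit ball of $\mathbb R^d$, and put $N(t)=\alpha_dt^{d/2}/(2\pi)^d$. Weyl's law says that $N(\lambda_k)\sim k$.

## III. Geometric Graphs and Spectral Broadening

Draw $x_1,\dots,x_n$ independently and uniformly from $\mathcal M$, and write $\mathbf P_nf=(f(x_i))_i$. We use the relatively sparse construction of [1], normalized so that its limit is $\mathcal L$:
$$[\mathbf L_n\mathbf u]_i=\sum_jw_{ij}(u_i-u_j),\qquad w_{ij}=\frac{2(d+2)}{n\alpha_d\epsilon^{d/2+1}}\mathbf 1\{\|x_i-x_j\|^2\le\epsilon\}.$$
Let $\mathcal B_\lambda$ be the set of real unit-norm signals spanned by eigenfunctions with eigenvalues in $[\lambda,2\lambda]$. Both $\epsilon$ and $\lambda$ depend on $n$, and all limits are taken as $n\to\infty$. The following assumption holds throughout.

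**Assumption 1.** For a sufficiently large constant $C_0$ depending on $\mathcal M$,
$$\delta:=\max\Big\{\frac1{n\epsilon^{d/2}},\ \sqrt{\epsilon\lambda},\ \frac{n}{\lambda^{(d+1)/2}}\Big\}\le(\log n)^{-C_0}.$$

The first condition makes the degree at least polylogarithmic. The second makes the wavelength much longer than an edge. The third makes (1) much larger than $\sqrt\lambda$, so that Weyl's law holds on intervals of length $\Gamma$. For example, take degree $n^a$ and $N(\lambda)=n^b$, with $a>0$ and $d/(d+1)<b<1-a$. Then $\delta$ is of the order of a negative power of $n$.

**Definition 1** (Linewidth and blurred response). For $t>0$, set
$$\Gamma(t)=\frac{\pi(d+4)}{2n}\,tN(t),\qquad h^\Gamma(t)=\int_{\mathbb R}h\big(t+\Gamma(t)u\big)\frac{du}{\pi(1+u^2)}.$$

**Definition 2** (Admissible filters). The class $\mathcal H_B$ consists of responses with $|h|\le B$ whose total variation on every interval of length $\Gamma(\lambda)$ is at most $B$.

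For $B\ge2$, this class contains every ideal band-pass filter, however narrow.

**Theorem 1** (Spectral broadening). *There is an increasing bijection $\psi_n:\mathbb R\to\mathbb R$ with the following properties. It depends only on $(d,n,\epsilon,\lambda)$, it fixes $0$, and its difference quotients tend to $1$ uniformly. For every fixed $B$, the calibrated Laplacian $\tilde{\mathbf L}_n=\psi_n(\mathbf L_n)$ satisfies*
$$\sup_{f,g\in\mathcal B_\lambda}\mathbb E\sup_{h\in\mathcal H_B}\Big|\langle\mathbf P_ng,h(\tilde{\mathbf L}_n)\mathbf P_nf\rangle-\langle g,h^\Gamma(\mathcal L)f\rangle\Big|\longrightarrow0.\tag{2}$$

*Proof.* See Appendix E. ∎

The calibration removes the deterministic bias of the graph and requires no knowledge of the shape of $\mathcal M$. It does not enlarge the class of graph filters, since a function of $\tilde{\mathbf L}_n$ is a function of $\mathbf L_n$. Taking $f=g=\phi_k$ in (2) gives the Cauchy law described in the Introduction.

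## IV. Geometric Graph Filter and GNN Convergence

### A. Exact Error of Geometric Graph Filters

**Corollary 1.** *For $f\in\mathcal B_\lambda$ and deterministic $h\in\mathcal H_B$,*
$$\|h(\tilde{\mathbf L}_n)\mathbf P_nf-\mathbf P_nh(\mathcal L)f\|^2=\sum_i\langle f,\phi_i\rangle^2\int\frac{|h(\lambda_i+\Gamma(\lambda_i)u)-h(\lambda_i)|^2}{\pi(1+u^2)}\,du+o(1).$$
*The remainder tends to zero in mean, uniformly in $f$ and $h$.*

*Proof.* Expand the square and apply (2) to the three terms, with responses $h^2$, $h$ and $1$. The result is $\langle f,[(h^2)^\Gamma-2hh^\Gamma+h^2](\mathcal L)f\rangle+o(1)$. ∎

We can also compute how well an admissible filter passes one mode while blocking another.

**Corollary 2.** *Let $\phi,\phi'\in\mathcal B_\lambda$ be eigenfunctions whose eigenvalues satisfy $|t-t'|/\Gamma(t)\to\beta<\infty$. For every $B\ge2$, in probability,*
$$\inf_{h\in\mathcal H_B}\Big(\|h(\tilde{\mathbf L}_n)\mathbf P_n\phi-\mathbf P_n\phi\|^2+\|h(\tilde{\mathbf L}_n)\mathbf P_n\phi'\|^2\Big)\longrightarrow\frac1{\sqrt{4+\beta^2}}.$$

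*Proof.* By (2), the expression is uniformly close to $\int[(1-h)^2p+h^2p']$, where $p,p'$ are the two Cauchy densities. The pointwise minimizer $p/(p+p')$ has total variation at most $2$. The minimum $\int pp'/(p+p')$ tends to $\int[\pi(2+2u^2+\beta^2/2)]^{-1}du=(4+\beta^2)^{-1/2}$. ∎

### B. A Limit for All Graph Filters

A filter outside $\mathcal H_B$ could assign a separate gain to each eigenvalue of the sampled graph. The next theorem shows that this does not remove the barrier. For a random graph signal $\mathbf u$, define
$$\operatorname{err}(\mathbf u;h,f)=\mathbb E\min\{1,\|\mathbf u-\mathbf P_nh(\mathcal L)f\|^2\}.$$

**Theorem 2** (Resolution limit). *For every $\beta>0$ there is $c_\beta>0$, depending also on $\mathcal M$, such that the following holds for large $n$. Let $I_0,I_1\subset[\lambda,2\lambda]$ be intervals of length $\Gamma(\lambda)$ at distance at most $\beta\Gamma(\lambda)$. Suppose that $h=0$ on $I_0$ and $h=1$ on $I_1$. For every response $\tilde h$, which may depend on the sample, there is an eigenfunction $\phi\in\mathcal B_\lambda$ with*
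$$\operatorname{err}\big(\tilde h(\mathbf L_n)\mathbf P_n\phi;h,\phi\big)\ge c_\beta.$$

*Proof.* See Appendix F. ∎

**Corollary 3** (Sharp trade-off). *Let $A_h=A_h(n)$. Graph filters can approximate all $A_h$-Lipschitz manifold filters with $|h|\le1$, with error tending to zero uniformly in $h$ and $f\in\mathcal B_\lambda$, if and only if $A_h\Gamma(\lambda)\to0$.*

*Proof.* Sufficiency follows from Corollary 1 and $\int\min(4,a^2u^2)(1+u^2)^{-1}du\le8a$. If $A_h\Gamma(\lambda)\ge1/\beta$ along a subsequence, the class contains a ramp to which Theorem 2 applies. ∎

### C. Geometric GNNs Beyond the Limit

Let $\mathbf q$ be the vector of normalized degrees,
$$q_i=\frac{\#\{j:\|x_i-x_j\|^2\le\epsilon\}}{n\alpha_d\epsilon^{d/2}}.$$

**Theorem 3** (GNNs exceed the resolution limit). *There is $c_1>0$, depending on $\mathcal M$, with the following property. Let $|h|\le1$, and let $h$ have Lipschitz constant $A_h\le\delta^{-c_1}/\Gamma(\lambda)$. There is a GNN $\boldsymbol\Phi$ on $\mathbf L_n$, with inputs $\mathbf P_nf$, $\mathbf q$ and $\mathbf 1$, such that*
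$$\sup_{f\in\mathcal B_\lambda}\operatorname{err}\big(\boldsymbol\Phi(\mathbf P_nf,\mathbf q,\mathbf 1);h,f\big)\longrightarrow0$$
*uniformly in $h$. It has one-hop filters, bounded width and depth $O((1+A_h/\epsilon)\log^2n)$. Its weights depend only on $(d,n,\epsilon,\lambda,h)$.*

*Proof.* See Appendix G. ∎

Thus a ramp of width $\Gamma(\lambda)$ is approximated by a GNN and by no graph filter. The extra inputs would not help a linear architecture. They only add a term independent of $f$, which cannot reduce the error for both $\phi$ and $-\phi$.

## V. Discussions

**Approximation vs. discriminability.** The frequency threshold in [1] is a parameter of an upper bound. Corollary 3 identifies the necessary and sufficient scale as $\Gamma$. Near index $k$, one linewidth contains about $\pi d(d+4)k^2/(4n)$ manifold eigenvalues.

**Graph filters vs. GNNs.** The broadening is caused by local fluctuations of the sampling density. The network of Theorem 3 uses its nonlinearities to divide by the degree, and so filters with the Laplacian
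$$\mathbf L_n^\circ\mathbf u=\mathbf L_n(\mathbf u/\mathbf q)-\mathbf u\odot\mathbf L_n(\mathbf 1/\mathbf q),\tag{3}$$
where products and quotients are entrywise. This cancels the leading effect of each sample point. The mechanism differs from the frequency mixing proposed in [1]. The network is deep and is not constrained to be non-amplifying, and we make no claim that training finds it.

**Denser vs. sparser graphs.** The linewidth does not depend on $\epsilon$. Within Assumption 1, adding edges does not improve the resolution of graph filters.

**Range of validity.** We do not treat bounded degree, nonuniform sampling, or frequencies below the range of Assumption 1. The convergence in (2) is proved without a rate, and the exponent $c_1$ is not optimized.

## VI. Conclusions

In the regime of Assumption 1, random sampling blurs manifold frequencies by a Cauchy kernel of explicit width. This width determines which manifold filters can be implemented by filters of the graph Laplacian. GNNs with access to node degrees implement strictly sharper ones.

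## Appendix

### A. Conventions and Tools

Put $\omega=\sqrt\lambda$. Dilate $\mathcal M$ by $\omega$ and multiply signals by $\omega^{-d/2}$. The volume becomes $\omega^d$, the LB operator becomes $\Delta=\mathcal L/\lambda$, and the band becomes $[1,2]$. The point density is $\rho=n/\omega^d$ and the connection radius is $s=\omega\sqrt\epsilon$. Thus
$$\delta=\max\{(\rho s^d)^{-1},\,s,\,\rho/\omega\},\qquad\rho^{-1}\le\delta,\qquad\omega^d\le n\le\omega^{d+1}.$$

We treat two Laplacians together. For a finite configuration $X=\{x_i\}$, let $\mu=\sum_i\mu_i\delta_{x_i}$, where $\mu_i=1/\rho$ in the *plain* case and $\mu_i=1/(\rho q_i)$ in the *corrected* case. Define
$$Lu(x_i)=\int w(x_i,y)(u(x_i)-u(y))\,d\mu(y),\qquad w(x,y)=\frac{2(d+2)}{\alpha_ds^{d+2}}\mathbf 1\{\|x-y\|\le s\}.$$
This operator is self-adjoint on $L^2(\mu)$. It equals $\mathbf L_n/\lambda$ in the plain case and $\mathbf L_n^\circ/\lambda$ in the corrected case. Normalizing constants stay fixed when a point is removed. Write $P$ for restriction to $X$.

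Let $\ell=\log n$ and $\vartheta(x,y)=1+\operatorname{dist}(x,y)$. The constants $C,c>0$ may depend on $\mathcal M$ and change finitely many times. We write $a\lesssim b$ for $a\le C\ell^Cb$. By Assumption 1, logarithms can be absorbed into $\delta^c$. Bounds with a decay exponent $m$ hold for every fixed $m$. An operator and its kernel share a symbol.

An event is *overwhelming* if its complement has probability $O(n^{-m})$ for every $m$. The quantities whose expectations we take are bounded by powers of $n$, so we omit the negligible contributions of such complements.

We use the Efron–Stein inequality and the following four facts. The first three are stated after rescaling.

**(F1) Functional calculus** [18, Theorem 14.9]. Let $k$ be a radial Schwartz function on $\mathbb R^d$, and let $0<r\le1$. The kernel $K$ of $\hat k(r\sqrt\Delta)$ satisfies
$$|\nabla_x^i\nabla_y^jK|\le Cr^{-d-i-j}(1+\operatorname{dist}/r)^{-m},$$
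$$|K-r^{-d}k(\operatorname{dist}/r)|\le C(r/\omega)\,r^{-d}(1+\operatorname{dist}/r)^{-m}.$$
These are the kernel bounds for a semiclassical operator of order $-\infty$, with parameter $r/\omega$ and principal symbol $\hat k(|\xi|)$. By the uniform boundedness principle, $C$ is bounded by a Schwartz seminorm of $k$.

**(F2) Pointwise Weyl law** [19], [20]. Let $\Pi_t$ be the kernel of $\mathbf 1_{[0,t]}(\Delta)$. On the diagonal, up to errors $O(\omega^{-1}(1+t)^d)$,
$$\Pi_t=N(t),\qquad\nabla_x\Pi_t=0,\qquad\nabla_x\otimes\nabla_y\Pi_t=\frac{tN(t)}{d+2}I_d.$$

**(F3) Spectral clusters** [21]. For $E\in[1/2,5/2]$ and $1/\omega\le u\le1/4$, the projection $\mathbf 1_{[E-u,E+u]}(\Delta)$ has norm at most $C\sqrt u$ from $L^2$ to $L^6$ and to $L^\infty$. This is Sogge's estimate summed over $O(u\omega)$ unit clusters. It applies because $6\ge2(d+1)/(d-1)$.

**(F4) Matrix Freedman inequality** [22]. Let $D_i$ be self-adjoint martingale differences of dimension $k$, with $\|D_i\|\le R$ and $\|\sum_i\mathbb E_{i-1}D_i^2\|\le v$. Then
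$$\mathbb P\Big(\Big\|\sum_iD_i\Big\|\ge t\Big)\le2k\exp\Big(-\frac{t^2}{2v+2Rt/3}\Big).$$

**Regular configurations.** Set $\tau=\delta^{1/(2d+4)}$. Using the Voronoi cells of a maximal net, partition $\mathcal M$ into cells of diameter at most $\tau s$ and volume at least $c(\tau s)^d$. Call $X$ *regular* if each cell $O$ contains between $(1-\tau)\rho|O|$ and $(1+\tau)\rho|O|$ points. We have $\rho s^d\tau^{d+2}\ge\delta^{-1/2}\ge\ell^2$. By Chernoff's bound, the sample and all its one-point deletions are regular on an overwhelming event.

For regular $X$, we have $q_i=1+O(\tau)$. Divide each cell into pieces of equal volume, one containing each of its sample points, and let $T$ send each piece to its point. Then $\operatorname{dist}(Tx,x)\le\tau s$, and $\mu$ is the image under $T$ of a measure $\varpi\,dx$ with $\varpi=1+O(\tau)$.

### B. A Short-Range Resolvent

The resolvent of $L$ has long range inside the spectrum. We first add a smoothing term that moves the spectrum away. Put $\chi(t)=e^{(3-t)/2}$, so that $t+\chi(t)^2\ge4$, and abbreviate $\chi(\Delta)$ to $\chi$. For $|z|\le3$, define
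$$A_z=L+(P\chi)(P\chi)^*-z,\qquad R_z=(\Delta+\chi^2-z)^{-1}.$$
For fixed $p\in\mathcal M$ and $m\ge0$, use the norms
$$|U|_0=\sup_x\vartheta(x,p)^m|U(x)|,\qquad|U|_1=|U|_0+\sup_{\operatorname{dist}(x,y)\le3s}\vartheta(x,p)^m\frac{|U(x)-U(y)|}{s}.$$
Note that $|U|_1\le Cs^{-1}|U|_0$.

**Lemma 1.** *We have $|R_z\Phi|_1\le C|\Phi|_0$. For regular $X$, the operator $A_z$ is invertible, and $A_zu=f$ implies*
$$|u\circ T-R_z(f\circ T)|_1\le C\delta^c|f\circ T|_0.$$

*Proof.* For a symmetric kernel $v$, write $L_vU(x)=\int v(x,y)(U(x)-U(y))\,dy$.

*Step 1: a reference operator.* Mollify the indicator of the unit ball radially at scale $\tau'$, a small power of $\delta$. Normalize the result $\kappa$ by $\int\kappa(y)y_1^2\,dy=2$. The normalizing factor is $2(d+2)/\alpha_d+O(\tau')$. Put
$$\kappa_0=\int\kappa,\qquad\mathsf K=\hat\kappa(s\sqrt\Delta)/\kappa_0,\qquad w_0(x,y)=\kappa_0s^{-2}\mathsf K(x,y).$$
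Then $L_{w_0}=\kappa_0s^{-2}(1-\mathsf K)$. By the Paley–Wiener theorem and finite propagation speed, $w_0$ vanishes at distances above $2s$.

Let $\tilde w(x,y)=\varpi(x)\varpi(y)w(Tx,Ty)-w_0(x,y)$. Transport and mollification change the indicator only on a shell of relative thickness $O(\tau+\tau')$. The relative error in (F1) is $O(\tau'^{-C}s/\omega)$. Hence, if the exponent defining $\tau'$ is small,
$$\sup_x\int|\tilde w(x,y)|\,dy\le C\delta^cs^{-2},\qquad|L_{\tilde w}U|_0\le C\delta^cs^{-1}|U|_1.\tag{4}$$
Put $U=u\circ T$ and $\Phi=f\circ T$. Multiplying the lifted equation by $\varpi$ gives
$$(L_{w_0}+\chi^2-z)U=\Phi+\Phi'-L_{\tilde w}U,\qquad|\Phi'|_0\le C\tau(|U|_0+|\Phi|_0).\tag{5}$$

*Step 2: small scales.* Fix a large integer $N_0$. Since $1-\mathsf K^{N_0}=s^2\kappa_0^{-1}\sum_{j<N_0}\mathsf K^jL_{w_0}$, equations (4) and (5) give
$$|(1-\mathsf K^{N_0})U|_1\le Cs|L_{w_0}U|_0\le C\delta^c(|U|_1+|\Phi|_0).$$

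*Step 3: large scales.* We obtain $\mathsf K^{N_0}U$ by applying $\mathsf r(\sqrt\Delta)$ to the right side of (5), where
$$\mathsf r(\xi)=\frac{(\hat\kappa(s\xi)/\kappa_0)^{N_0}}{s^{-2}(\kappa_0-\hat\kappa(s\xi))+\chi(|\xi|^2)^2-z}.$$
The denominator has modulus at least $c\min(1+|\xi|^2,s^{-2})$. Uniformly in $\tau'$, each derivative of $\hat\kappa$ is $O((1+|\xi|)^{-1})$, because $y^\alpha\kappa$ has bounded variation. Use this bound for $|\xi|\ge1/s$, and Taylor's formula for $|\xi|\le1/s$. With $\mathsf r^0$ the symbol of $R_z$, we get, for $|\alpha|\le N_0-2$,
$$|\partial^\alpha\mathsf r|+|\partial^\alpha\mathsf r^0|\le C(1+|\xi|)^{-2-|\alpha|},\qquad|\partial^\alpha(\mathsf r-\mathsf r^0)|\le C\sqrt s\,(1+|\xi|)^{-3/2-|\alpha|}.$$
Decompose the symbols into pieces with $1+|\xi|\asymp2^j$, and apply (F1) with $r=2^{-j}$. Summing shows that $\mathsf r(\sqrt\Delta)$ and $R_z$ are bounded from $|\cdot|_0$ to $|\cdot|_1$, and that their difference has norm $O(\sqrt s)$.

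Let $\mathsf r_j$ be the kernel of the $j$-th piece of $\mathsf r$. Symmetry of $\tilde w$ gives
$$\mathsf r_jL_{\tilde w}U(x)=\frac12\iint\tilde w(y,y')\big(\mathsf r_j(x,y)-\mathsf r_j(x,y')\big)\big(U(y)-U(y')\big)\,dy\,dy'.$$
If $2^j\le1/s$, the difference of kernels and its $x$-gradient are at most $Cs2^{jd}(1+2^j\operatorname{dist}(x,y))^{-m'}$ for any $m'$. Each of these $O(\ell)$ pieces therefore contributes at most $C\delta^c|U|_1$ in the norm $|\cdot|_1$. If $2^j>1/s$, the second bound in (4) gives a contribution of at most $C\delta^c2^{-j}s^{-1}|U|_1$.

Altogether, $|U-R_z\Phi|_1\le C\delta^c(|U|_1+|\Phi|_0)$. Absorbing $|U|_1$ proves the estimate. Taking $f=0$ proves invertibility. ∎

Define the Birman–Schwinger operator $Y_z=(P\chi)^*A_z^{-1}P\chi$ on $L^2(\mathcal M)$, and set $Y_z=0$ if $X$ is not regular. Its continuum counterpart is $y_z^0(\Delta)$, where $y_z^0(t)=\chi(t)^2/(t+\chi(t)^2-z)$. Apply Lemma 1 to $\chi(\cdot,p_2)$ and its derivatives in $p_2$, and integrate against $\chi(\cdot,p_1)\,d\mu$. For regular $X$, this gives
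$$|\nabla_{p_2}^j(Y_z-y_z^0(\Delta))(p_1,p_2)|\le C_j\delta^c\vartheta(p_1,p_2)^{-m},\qquad\|Y_z-y_z^0(\Delta)\|\le C\delta^c.\tag{6}$$

### C. The Mean and the Influence of One Point

The error in (6) is much larger than the linewidth, which is of order $1/\rho$. We now show that the mean of $Y_z$ is a function of $\Delta$ up to $o(1/\rho)$.

**Lemma 2.** *In each case there is a function $y_z(t)$, depending only on $(d,n,\epsilon,\lambda)$, analytic in $|z|<3$ and real for real $z$, such that*
$$\|y_z-y_z^0\|_{C^1[0,\infty)}\le C\delta^c,\qquad\|\mathbb EY_z-y_z(\Delta)\|\le C/\omega.$$

*Proof.* Primes denote objects on the flat torus of side $\omega$, embedded as a product of circles. Average $v\mapsto(\mathbb EY_z'-y_z^0(\Delta'))(0,v)$ over rotations, and cut it off smoothly between $|v|=\omega/8$ and $|v|=\omega/4$. By (6), the resulting radial function $k_z$ has Schwartz seminorms $O(\delta^c)$. Set $y_z(t)=y_z^0(t)+\hat k_z(\sqrt t)$.

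It suffices to prove, for a small constant $c_0$ and whenever $|v|=\operatorname{dist}(p_1,p_2)\le c_0\omega/8$, that
$$|\mathbb EY_z(p_1,p_2)-\mathbb EY_z'(0,v)|\le C\omega^{-1}\vartheta(p_1,p_2)^{-d-1}.\tag{7}$$
Indeed, (F1) on both manifolds then gives the same bound for the kernel of $\mathbb EY_z-y_z(\Delta)$. At larger distances that bound follows from rapid decay. Schur's test gives the operator bound.

Choose normal coordinates $\xi$ on $B(p_1,c_0\omega)$ in which $p_2$ has coordinates $v$, and let $j(\xi)$ be the volume density. The map
$$\Psi(\xi)=\Big(\int_0^{\xi_1}j(t,\xi_2,\dots,\xi_d)\,dt,\ \xi_2,\dots,\xi_d\Big)$$
into the torus preserves volume. It changes $\operatorname{dist}(x,y)$ by a relative amount $O((\vartheta(x,p_1)+\vartheta(y,p_1))/\omega)$, and $|\Psi(p_2)-v|\le C|v|^2/\omega$. Couple the samples by taking $x_i'=\Psi(x_i)$ if $x_i$ is in the ball. Otherwise draw $x_i'$ uniformly outside its image. Both samples are regular on an overwhelming event.

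Let $\mathcal A(u,u')=\sum_i\mu_iu_i(A_zu')_i$ and $l_p(u)=\sum_i\mu_i\chi(x_i,p)u_i$. Define $\mathcal A'$ and $l'_p$ likewise on the torus. Let $u$ and $u'$ solve $\mathcal A(u,\cdot)=l_{p_1}$ and $\mathcal A'(\cdot,u')=l_v'$. Then
$$Y_z'(0,v)-Y_z(p_1,p_2)=(l_0'-l_{p_1})(u')+(l_v'-l_{p_2})(u)+(\mathcal A-\mathcal A')(u,u').\tag{8}$$
By Lemma 1, $u$ and its difference quotients at scale $s$ are $O(\vartheta(x_i,p_1)^{-m})$. The corresponding bound for $u'$ is $O(\vartheta(x_i',v)^{-m})$. Terms involving points outside $B(p_1,c_0\omega/2)$ are therefore smaller than any power of $1/\omega$.

For the other points, let $n_i$ count the edges at $i$ that belong to exactly one of the two graphs. Then
$$\rho|\mu_i-\mu_i'|+\frac{s^2}{\rho}\sum_j|w(x_i,x_j)-w(x_i',x_j')|\le\frac{Cn_i}{\rho s^d}.$$
By (F1), the kernels of $\chi$ and $\chi^2$ on both manifolds are the same functions of distance, up to rapidly decaying errors of size $1/\omega$. Together with the distortion bounds for $\Psi$, this bounds (8) by
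$$C\vartheta(p_1,p_2)^{-d-1}\,\frac1\rho\sum_i\vartheta(x_i,p_1)^{-d-2}\Big(\frac1\omega+\frac{n_i}{\rho s^d}\Big).$$
An edge counted by $n_i$ ends in a shell around $x_i$ of relative thickness $O(\vartheta(x_i,p_1)/\omega)$. Hence $\mathbb E[n_i\mid x_i]\le C\rho s^d\vartheta(x_i,p_1)/\omega$. Taking expectations proves (7). ∎

Let $E\in[1/2,5/2]$. The equation $y_z^0(E)=1$ has the simple root $z=E$. By Lemma 2, Cauchy's estimates and the implicit function theorem, there is a real function $\theta$ with
$$y_{\theta(E)}(E)=1,\qquad|\theta(E)-E|+|\theta'(E)-1|\le C\delta^c.$$
Fix $E$. All estimates below are uniform in it. Define
$$H=\chi(E)^2(1-Y_{\theta(E)}),\qquad F(t)=\chi(E)^2(1-y_{\theta(E)}(t)),$$
$$\mathsf g(t)=\frac{\chi(E)^2}{t+\chi(t)^2-E},\qquad F_0(t)=(t-E)\mathsf g(t).$$
Then $\mathsf g(E)=1$ and $|F_0(t)|\asymp\min(|t-E|,1)$. Since $F(E)=0$, Lemma 2 gives
$$F=(1+O(\delta^c))F_0,\qquad\|\mathbb EH-F(\Delta)\|\le C/\omega.\tag{9}$$

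To describe the effect of one point, put
$$a_0(t)=\frac{\chi(E)\chi(t)}{t+\chi(t)^2-E},\qquad a_1(t)=(E-t)a_0(t).$$
Using an orthonormal frame at $x$, define $J_x:\mathbb C^{d+2}\to L^2(\mathcal M)$ and $V_x$ by
$$J_x^*f=\big(a_0(\Delta)f,\ a_1(\Delta)f,\ \nabla a_0(\Delta)f\big)(x),\qquad V_x=J_x\Omega J_x^*,\qquad\Omega=\begin{pmatrix}-E&1\\1&0\end{pmatrix}\oplus2I_d.$$
Let $\Lambda_x$ be multiplication by $\vartheta(x,\cdot)^{-d}$. The operators $\int\Lambda_x^2\,dx$, $\int J_xJ_x^*\,dx$, $\Lambda_x^{-1}J_x$ and $Z_x:=\Lambda_x^{-1}V_x\Lambda_x^{-1}$ all have bounded norm.

**Lemma 3.** *There is $c_1\in(0,1/2]$ such that, if $X$ and $X\cup\{x\}$ are regular,*
$$H(X\cup\{x\})-H(X)=\rho^{-1}\Lambda_xZ\Lambda_x.$$
*Here $\|Z-Z_x\|\le C\delta^{c_1}$ in the plain case, and $\|Z\|\le C\delta^{c_1}$ in the corrected case.*

*Proof.* Primes now refer to $X\cup\{x\}$. Put $\dot\mu=\rho(\mu'-\mu)$ and $\bar\mu=(\mu+\mu')/2$. In the plain case $\dot\mu=\delta_x$. In the corrected case $\dot\mu$ has mass $1+O(\tau)$ at $x$. It also has mass $-(1+O(\tau))/(\alpha_d\rho s^d)$ at each of the $(1+O(\tau))\alpha_d\rho s^d$ neighbors of $x$. Its total variation is therefore bounded, and its total mass is $O(\tau)$.

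Let $z=\theta(E)$, $u_1=(A_z'^{-1}P'\chi(\cdot,p_1))\circ T'$ and $u_2=(A_z^{-1}P\chi(\cdot,p_2))\circ T$. Test the equation for $u_1$ against $u_2$ in $L^2(\mu')$. Test the equation for $u_2$ against $u_1$ in $L^2(\mu)$, and subtract. Since $\rho(\mu'\otimes\mu'-\mu\otimes\mu)=\dot\mu\otimes\bar\mu+\bar\mu\otimes\dot\mu$, we obtain
$$\rho(Y_z-Y_z')(p_1,p_2)=\int\mathsf e\,d\dot\mu,$$
where
$$\begin{aligned}\mathsf e(y)={}&\int w(y,y')(u_1(y)-u_1(y'))(u_2(y)-u_2(y'))\,d\bar\mu(y')-zu_1(y)u_2(y)\\&+u_1(y)\big[\chi^2(u_2\bar\mu)(y)-\chi(y,p_2)\big]+u_2(y)\big[\chi^2(u_1\bar\mu)(y)-\chi(y,p_1)\big].\end{aligned}$$

Let $\operatorname{dist}(y,x)\le2s$. We make three replacements, each with error $O(\delta^c\vartheta(x,p_1)^{-m}\vartheta(x,p_2)^{-m})$. First, replace $z$ by $E$ and, by Lemma 1, $\chi(E)u_k$ by $a_0(\Delta)(\cdot,p_k)$. Second, replace $\bar\mu$ by volume, using regularity. Third, apply Taylor's formula at $x$, which turns the first integral into twice the inner product of the gradients.

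Since $\chi^2a_0-\chi(E)\chi=a_1$, we find that $\chi(E)^2\mathsf e(y)=V_x(p_1,p_2)$ up to this error. Integrate against $\dot\mu$, multiply on both sides by $\Lambda_x^{-1}$, and bound the error in Hilbert–Schmidt norm. ∎

### D. The Resolvent of $H$

Set $\eta_1=\ell^5/\rho$ in the plain case and $\eta_1=\delta^{c_1}/\rho$ in the corrected case. In both cases $\omega\eta_1\ge\delta^{-1/2}$. Define
$$Q=\big(\min(|\Delta-E|,1)+\eta_1\big)^{-1/2}.$$
Apply (F3) on dyadic shells in $|\Delta-E|\le1/4$. On the rest of the spectrum $Q$ is bounded. This gives
$$\|\Lambda_xQ\|^2+\|QJ_x\|^2\le C\ell,\qquad\int\|\Lambda_xQf\|^6\,dx\lesssim\|f\|^6.\tag{10}$$

Let $H_i$ be $H$ with $x_i$ removed, and let $\mathbb E_i$ denote conditioning on $x_1,\dots,x_i$. Let $\mathcal R_i$ be the event that $X$ and $X\setminus\{x_i\}$ are regular, and put $\xi_i=\mathbb E_i[\mathbf 1_{\mathcal R_i}(H-H_i)]$. Since $H_i$ does not depend on $x_i$, we have, up to a negligible term,
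$$W:=H-\mathbb EH=\sum_i(\xi_i-\mathbb E_{i-1}\xi_i).\tag{11}$$
By Lemma 3, $\xi_i=\rho^{-1}\Lambda_{x_i}\bar Z_i\Lambda_{x_i}$ with $\|\bar Z_i\|\le Cb$. Here $b=1$ in the plain case and $b=\delta^{c_1}$ in the corrected case. In the plain case we also have $\bar Z_i=Z_{x_i}+O(\delta^c)$ on an overwhelming event.

**Lemma 4.** *On an overwhelming event, $\|Q(H-F(\Delta))Q\|$ is $O(1/\ell)$ in the plain case and $O(\delta^c)$ in the corrected case. The same holds for every $H_i$.*

*Proof.* By (10), $\|Q\xi_iQ\|\le C\ell/\rho$. Since $x_i$ has density $\rho/n$,
$$\sum_i\mathbb E_{i-1}(Q\xi_iQ)^2\le\frac{Cb^2\ell}{\rho}\int Q\Lambda_x^2Q\,dx\le\frac{Cb^2\ell}{\rho\eta_1}.$$
The Gaussian factors $\chi$ in $Y_z$ let us compress $W$ to $\{\Delta\le\ell^2\}$ with negligible error. This space has dimension at most $n^C$. By (F4), on an overwhelming event,
$$\|QWQ\|\le Cb\ell^{3/2}(\rho\eta_1)^{-1/2}+C\ell^3/\rho.$$
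By (9), the mean contributes $O(1/(\omega\eta_1))$. Removing a point contributes $O(\ell/\rho)$. ∎

Write $G=(H-\mathrm i\eta)^{-1}$, $G_i=(H_i-\mathrm i\eta)^{-1}$ and $\bar G=\mathbb EG$. Define
$$\mathcal S[K]=\int V_xKV_x\,dx,\qquad\text{so that}\qquad\|\mathcal S[K]\|\le C\sup_x\|J_x^*KJ_x\|.$$

**Lemma 5.** *In the plain case, let $1/\rho\le\eta\le\eta_1$.*

*(a) On an overwhelming event, $\|Q^{-1}GQ^{-1}\|\le C\eta_1/\eta$ and $\|Q^{-1}(G-G_i)Q^{-1}\|\lesssim1/\rho$.*

*(b) For deterministic $f,g$, we have $\operatorname{Var}\langle f,Gg\rangle\lesssim\rho^{-1/2}\|Qf\|^2\|Qg\|^2$.*

*(c) For every deterministic spectral projection $\Pi$ of $\Delta$, including the identity,*
$$\big\|\big(\mathbb E[W\Pi G]+\rho^{-1}\mathcal S[\Pi\bar G]\bar G\big)Q^{-1}\big\|\le C\delta^c\rho^{-1/2}.$$

*Proof.* (a) Let $G^+=(H-\mathrm i\eta_1)^{-1}$. The multiplier $Q(F(\Delta)-\mathrm i\eta_1)Q$ has a bounded inverse, so Lemma 4 gives $\|Q^{-1}G^+Q^{-1}\|\le C$. The identity $\eta_1(G^+)^*G^+=\operatorname{Im}G^+$ bounds $\|G^+Q^{-1}\|^2$ and $\|Q^{-1}G^+\|^2$ by $C/\eta_1$. The first claim now follows from
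$$G=G^++\mathrm i(\eta-\eta_1)(G^+)^2-(\eta-\eta_1)^2G^+GG^+.$$
The same argument applies to $G_i$. The second claim follows from the resolvent identity and (10).

In particular, $\|G_iQ^{-1}\|\lesssim\sqrt\rho$ and $\|\Lambda_x\Pi G_i\Lambda_x\|\lesssim1$. Lemma 3 and a Neumann series then give
$$G-G_i=-\rho^{-1}G_i\Lambda_{x_i}\big(Z_{x_i}+O(\delta^c)\big)\Lambda_{x_i}G_i.\tag{12}$$

(b) Apply the Efron–Stein inequality, use (12), and integrate over $x_i$, which is independent of $G_i$. This yields
$$\operatorname{Var}\langle f,Gg\rangle\le\frac C\rho\,\mathbb E\int\|\Lambda_xG_1^*f\|^2\|\Lambda_xG_1g\|^2\,dx.$$
By (a), $G_1g=Qv$ with $\|v\|\lesssim\|Qg\|$, and similarly for $G_1^*f$. Cauchy–Schwarz and (10) give
$$\int\|\Lambda_xQv\|^4dx\le\Big(\int\|\Lambda_xQv\|^2dx\Big)^{1/2}\Big(\int\|\Lambda_xQv\|^6dx\Big)^{1/2}\lesssim\sqrt\rho\,\|v\|^4.$$
One more application of Cauchy–Schwarz proves (b).

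(c) Integrating over $x_i$ shows that $\mathbb E[(\xi_i-\mathbb E_{i-1}\xi_i)\Pi G_i]=0$. Hence, by (11),
$$\mathbb E\langle f,W\Pi Gg\rangle=\sum_i\mathbb E\langle f,(\xi_i-\mathbb E_{i-1}\xi_i)\Pi(G-G_i)g\rangle.$$
We evaluate this sum up to $O(\delta^c\rho^{-1/2}\|f\|\|Qg\|)$.

The operator $\mathbb E_{i-1}\xi_i$ is independent of $x_i$ and has norm $O(1/n)$. By (12), integration over $x_i$ and $\|G_i\|\le\rho$, its total contribution is at most $C(\rho/n)\|f\|\,\mathbb E\|G_1g\|$. This is within the allowed error, since $\rho/n\le\delta/\rho$.

In the remaining terms, insert (12) and $\bar Z_i=Z_{x_i}+O(\delta^c)$, and integrate over $x_i$. The result is $-\rho^{-1}\mathbb E\langle f,\mathcal S[\Pi G_1]G_1g\rangle$, with an error
$$\lesssim\frac{\delta^c}{\rho}\,\mathbb E\int\|\Lambda_xf\|\|\Lambda_xG_1g\|\,dx\lesssim\delta^c\rho^{-1/2}\|f\|\|Qg\|.$$
By (a), (b) and (10), $\mathbb E\|J_x^*\Pi(G_1-\bar G)J_x\|^2\lesssim\rho^{-1/2}$ uniformly in $x$. Since $f$ is deterministic, Cauchy–Schwarz gives
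$$\mathbb E|\langle f,\mathcal S[\Pi(G_1-\bar G)]G_1g\rangle|\lesssim\rho^{-1/4}\|f\|\,(\mathbb E\|G_1g\|^2)^{1/2}\lesssim\rho^{1/4}\|f\|\|Qg\|.$$
We may therefore replace $\mathcal S[\Pi G_1]$ by $\mathcal S[\Pi\bar G]$. Finally, (a) lets us replace $\mathbb EG_1$ by $\bar G$. ∎

We now compute the constant in the linewidth. Define
$$\Xi(t)=\begin{pmatrix}a_0^2&a_0a_1\\a_0a_1&a_1^2\end{pmatrix}\oplus\frac{ta_0^2}{d}I_d,\qquad\Theta=\lim_{\eta\downarrow0}\int_0^\infty\frac{\Xi(t)\,dN(t)}{F_0(t)-\mathrm i\eta},$$
and put $\Sigma(t)=\operatorname{tr}(\Omega\Theta\Omega\,\Xi(t))$. The lower block of $\Theta$ is scalar, so integration by parts gives
$$\int J_x\Omega\Theta\Omega J_x^*\,dx=\Sigma(\Delta).\tag{13}$$
In the plain case let $\sigma(E)=\Sigma(E)$. This is a smooth function of $E$ that depends only on $d$. We have $a_0(E)=1$, $a_1(E)=0$ and $F_0'(E)=1$. Hence $\operatorname{Im}\Theta=\pi N'(E)\Xi(E)$, and
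$$\operatorname{Im}\sigma(E)=\pi N'(E)\operatorname{tr}\big[(\Omega\,\Xi(E))^2\big]=\pi N'(E)E^2\Big(1+\frac4d\Big)=\frac{\rho\,\Gamma(\lambda E)}{\lambda}.\tag{14}$$
In the corrected case set $\sigma=0$. In both cases put
$$\zeta=\mathrm i\eta+\sigma(E)/\rho,\qquad G_\star=(F(\Delta)-\zeta)^{-1}.$$

**Lemma 6.** *Let $\eta=K_0/\rho$ in the plain case, where $K_0$ is a large constant. Let $\eta=\eta_1$ in the corrected case. Then, for deterministic $f$,*
$$\|Q^{-1}(\bar G-G_\star)Q^{-1}\|\le C\delta^c,\qquad\mathbb E|\langle f,(G-G_\star)f\rangle|\le C\delta^c\|Qf\|^2.$$

*Proof.* The corrected case follows from Lemma 4 by a Neumann series. In the plain case let $\eta$ range over $[1/\rho,\eta_1]$. Then $|F-\zeta|\ge c(|F|+\eta)$. By (F2) and integration by parts in $t$,
$$J_x^*G_\star J_x=\int\frac{\Xi\,dN}{F-\zeta}+O(\rho/\omega)=\Theta+O(\delta^c).\tag{15}$$
For the second equality, replacing $F$ by $F_0$ costs $O(\delta^c\ell)$ by (9). Letting $\zeta\to0$ then costs $O(|\zeta|^{1/2})$, because the Cauchy transform of a smooth density is Hölder continuous up to the real axis.

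Take expectations in $(H-\mathrm i\eta)G=1$, and use (9) and Lemma 5(c) with $\Pi=1$. This gives
$$\bar G-G_\star=G_\star\mathcal E+\rho^{-1}G_\star\big(\mathcal S[\bar G]-\sigma(E)\big)\bar G,\qquad\|\mathcal EQ^{-1}\|\le C\delta^c\rho^{-1/2}.\tag{16}$$
Let $e(\eta)=\sup_x\|J_x^*\bar GJ_x-\Theta\|$. Lemma 5(a) gives $e(\eta)\le C\ell\eta_1/\eta$. By (13), and because $\Sigma$ is bounded and Lipschitz,
$$\|\mathcal S[\bar G]-\Sigma(\Delta)\|\le Ce,\qquad\|G_\star(\Sigma(\Delta)-\sigma(E))\|\le C.\tag{17}$$
The identity $\eta G^*G=\operatorname{Im}G$, its analogue for $G_\star$, and Jensen's inequality give
$$\|G_\star^*J_x\|^2\le C/\eta,\qquad\|\bar GJ_x\|^2\le C(1+e)/\eta.$$
Multiplying (16) by $J_x^*$ and $J_x$ and using (15), we obtain
$$e\le\frac{C_1}{\rho\eta}\,e\sqrt{1+e}+C\delta^c,$$
where $C_1$ contains no logarithm.

At $\eta=\eta_1$, the a priori bound $e\le C\ell$ makes the coefficient of $e$ less than $1/2$. Thus $e(\eta_1)=O(\delta^c)$. Take $K_0=\max(1,4C_1)$. For $\eta\ge K_0/\rho$, the bound $e\le1$ likewise implies $e=O(\delta^c)$. By continuity, $e=O(\delta^c)$ on all of $[K_0/\rho,\eta_1]$.

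Now multiply (16) by $Q^{-1}$ on both sides. Use (17) and $\|Q^{-1}G_\star\|+\|\bar GQ^{-1}\|\lesssim\sqrt\rho$. This proves the first claim, and Lemma 5(b) then gives the second. ∎

### E. Proof of Theorem 1

We continue to treat both cases. Take $\eta$ as in Lemma 6, and put $z=\theta(E)+\mathrm i\eta$.

*Step 1: return to the graph.* Let $H_z=\chi(E)^2(1-Y_z)$. For regular $X$, the resolvent identity gives
$$(P\chi)^*(L-z)^{-1}P\chi=\chi(E)^2H_z^{-1}-1.\tag{18}$$
Cauchy's estimates and (6) give $H_z=H-\mathrm i\eta\,a_0(\Delta)^2+O(\delta^c\eta)$. Since $a_0(E)=1$, the operator $Q(1-a_0(\Delta)^2)Q$ has bounded norm. Hence $\|Q(H_z-H+\mathrm i\eta)Q\|\le C\delta^c$. Lemmas 4 and 5(a) now show that, on an overwhelming event,
$$\|Q^{-1}(H_z^{-1}-G)Q^{-1}\|\le C\delta^c.\tag{19}$$

For $t\in[1,2]$, we use $\chi(E)^2-F_0=\chi^2\mathsf g$ and $\mathsf g=1+O(|t-E|)$ to get
$$\chi^{-2}\Big(\frac{\chi(E)^2}{F_0-\zeta}-1\Big)=\frac{\mathsf g+\zeta\chi^{-2}}{(t-E)\mathsf g-\zeta}=\frac1{t-E-\zeta}+O(\delta^cQ(t)^2).$$
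Replacing $F_0$ by $F$ gives an error of the same order. Moreover,
$$\theta(t)-\sigma(t)/\rho-z=(t-E)(1+O(\delta^c))-\zeta.$$
Let $f$ be a unit signal in the band. Apply (18), (19) and Lemma 6 to $\chi^{-1}f$. We obtain
$$\mathbb E\Big|\langle Pf,(L-z)^{-1}Pf\rangle-\big\langle f,(\theta(\Delta)-\sigma(\Delta)/\rho-z)^{-1}f\big\rangle\Big|\le C\delta^c\|Qf\|^2.\tag{20}$$

*Step 2: spectral measures.* Let $\nu$ be the spectral measure of $L$ at $Pf$, and put $\theta_*=\theta-\operatorname{Re}\sigma/\rho$. Let $\nu_0$ be the mixture of Cauchy laws with center $\theta_*(t)$ and half-width $\operatorname{Im}\sigma(t)/\rho$, where $t$ follows the spectral measure of $\Delta$ at $f$. In the corrected case these laws are point masses.

Let $p_\eta$ be the centered Cauchy density of half-width $\eta$. The imaginary part of (20) bounds $\mathbb E|p_\eta*(\nu-\nu_0)|$ at $\theta(E)$. Integrate over $E\in[1/2,5/2]$ and use $\int\|Qf\|^2dE\le C\ell$. This bounds the expected $L^1$ norm on $[3/4,9/4]$ by $C\delta^c$. Outside that interval, $p_\eta*\nu_0$ has mass $O(1/\rho)$. Since $\nu$ is positive and $\mathbb E\nu(\mathbb R)=1+O(\tau)$, it follows that
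$$\mathbb E\|p_\eta*(\nu-\nu_0)\|_{L^1(\mathbb R)}\le C\delta^c.$$

*Step 3: removing the smoothing.* Fix $r\in(0,1)$, and let $\varphi_r$ be the uniform density on $[-r\eta,r\eta]$. The Fourier transform of $p_1$ has no zeros, so $p_1*L^1$ is dense in $L^1$ by Wiener's theorem. After scaling by $\eta$, this implies
$$\mathbb E\|\varphi_r*(\nu-\nu_0)\|_{L^1}\to0,\tag{21}$$
uniformly in $f$.

For a response with $|h|\le B$, let $o_r(t)$ be its oscillation on $(t-r\eta,t+r\eta)$. Then
$$|h-h*\varphi_r|\le o_r\le o_{2r}*\varphi_r\le o_{3r}.$$
Consequently,
$$\Big|\int h\,d(\nu-\nu_0)\Big|\le3B\|\varphi_r*(\nu-\nu_0)\|_{L^1}+2\int o_{3r}\,d\nu_0.\tag{22}$$

In the plain case, suppose that $h$ has variation $O(B)$ on every interval of length $\eta$. Then $o_{3r}$ has integral $O(Br\eta)$ on each such interval. Since $\nu_0$ is a mixture of Cauchy laws of half-width comparable to $\eta$, the last term in (22) is $O(Br)$. In the corrected case, the same bound holds if $h$ is $O(B/\eta)$-Lipschitz. Let $n\to\infty$, using (21), and then let $r\to0$. The expected supremum of $|\int h\,d(\nu-\nu_0)|$ over the respective class tends to zero.

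*Step 4: calibration.* Extend $\theta_*$ from $[1/2,5/2]$ to $\mathbb R$, linearly through the origin on the left and with slope one on the right. Its difference quotients are $1+O(\delta^c)$. Define $\psi_n(t)=\lambda\theta_*^{-1}(t/\lambda)$. By Lemma 2, it depends only on $(d,n,\epsilon,\lambda)$.

Apply Step 3 to $h\circ\theta_*^{-1}$. The map $\theta_*^{-1}$ sends a Cauchy law centered at $\theta_*(t)$ to a law whose density is $1+O(\delta^c)$ times the Cauchy density of the same width centered at $t$. By (14), this proves (2) for $f=g$. Polarization gives the general case. ∎

In the corrected case, call the calibration $\psi_n^\circ$. The same argument, followed by the expansion used for Corollary 1, gives
$$\sup_{f\in\mathcal B_\lambda}\operatorname{err}\big(h(\psi_n^\circ(\mathbf L_n^\circ))\mathbf P_nf;h,f\big)\to0,\tag{23}$$
uniformly over $|h|\le1$ with $A_h\le\delta^{-c_1}/\Gamma(\lambda)$. Indeed, after rescaling these responses are $O(1/\eta_1)$-Lipschitz.

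### F. Proof of Theorem 2

The resolvent of $L$ commutes with every graph filter. We show that it also transfers a definite amount of energy from $I_1$ to $I_0$.

Work in the plain case and in rescaled units, so that both intervals have length comparable to $1/\rho$. Constants may now depend on $\beta$. Let $\Pi^{(0)},\Pi^{(1)}$ be the spectral projections of $\Delta$ on $I_0,I_1$. By (F2), both ranks are comparable to $\omega^d/\rho$. Choose $E\in I_1$, and take $\eta$ and $z$ as in Appendix E.

Let $\phi$ be a unit eigenfunction with eigenvalue $t\in I_1$. Lemmas 5(c) and 6 give
$$\mathbb E\langle\phi,W\Pi^{(0)}G\phi\rangle=-\frac{\langle\phi,\mathcal S[\Pi^{(0)}G_\star]\phi\rangle}{\rho(F(t)-\zeta)}+o(1).\tag{24}$$
Put $\gamma=\int_{I_0}(F(u)-\zeta)^{-1}du$. Then $\operatorname{Im}\gamma\ge c$ and $|\gamma|\le C$. By (F2),
$$J_x^*\Pi^{(0)}G_\star J_x=\gamma N'(E)\Xi(E)+o(1).$$
The computation in (13) and (14) shows that the numerator in (24) is $\pi^{-1}\gamma\operatorname{Im}\sigma(E)+o(1)$. The denominator has modulus comparable to one. Thus (24) has modulus at least $c$.

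On the other hand, orthogonality of the differences in (11) and (F3) give
$$\mathbb E\|\Pi^{(0)}W\phi\|^2\le\frac C\rho\int\|\Pi^{(0)}\Lambda_x\|^2\|\Lambda_x\phi\|^2\,dx\le\frac C{\rho^2}.$$
By Cauchy–Schwarz, $\mathbb E\|\Pi^{(0)}G\phi\|^2\ge c\rho^2$.

Let $D=(P\Pi^{(0)})^*(L-z)^{-1}P\Pi^{(1)}$. By (18) and (19), $\|D-\Pi^{(0)}G\Pi^{(1)}\|=o(\rho)$ on an overwhelming event. Summing over an eigenbasis for $I_1$ gives
$$\mathbb E\|D\|_{\mathrm{HS}}^2\ge c\rho^2\operatorname{rank}\Pi^{(1)}.\tag{25}$$

Now let $\tilde h$ be any response. Clipping it to $[0,1]$ cannot increase the error on eigenfunctions in $I_0\cup I_1$, so assume $0\le\tilde h\le1$. Because $\tilde h(L)$ commutes with the resolvent,
$$D=(P\Pi^{(0)})^*(L-z)^{-1}(1-\tilde h(L))P\Pi^{(1)}+(\tilde h(L)P\Pi^{(0)})^*(L-z)^{-1}P\Pi^{(1)}.$$
For regular $X$, Schur's test gives $\|P\chi\|\le C$, and hence $\|P\Pi^{(k)}\|\le C$. Therefore
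$$\|D\|_{\mathrm{HS}}^2\le C\rho^2\sum_\phi\|\tilde h(L)P\phi-Ph(\Delta)\phi\|^2,$$
where the sum runs over an eigenbasis for $I_0\cup I_1$. Each summand is at most $C$, so truncating it at one loses only a constant factor. By (25), the average of the errors over this eigenbasis is at least $c_\beta>0$. ∎

### G. Proof of Theorem 3

Return to the original units. By (23), it suffices to approximate $h(\psi_n^\circ(\mathbf L_n^\circ))\mathbf P_nf$ by a GNN on regular samples.

On such samples $q_i=1+o(1)$. The matrix $\mathbf L_n^\circ$ is self-adjoint for the inner product with weights $1/q_i$, and its spectrum lies in $[0,R]$, where $R=5(d+2)/\epsilon$. By Jackson's theorem, a polynomial of degree $K=\lceil(1+A_hR)\log n\rceil$ approximates $h\circ\psi_n^\circ$ on $[0,R]$ within $O(1/\log n)$. Its Chebyshev coefficients are bounded, and $K\le n^C$.

Put $\mathbf S=2\mathbf L_n^\circ/R-\mathbf I$. Evaluate this polynomial by accumulating a linear combination of the vectors
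$$\mathbf u_0=\mathbf P_nf,\qquad\mathbf u_1=\mathbf S\mathbf u_0,\qquad\mathbf u_{k+1}=2\mathbf S\mathbf u_k-\mathbf u_{k-1}.$$
By (3), each step uses a bounded number of one-hop filters and entrywise products, once $\mathbf 1/\mathbf q$ is available.

All exact intermediate values are at most $n^C$ in absolute value. An error introduced at one step propagates through Chebyshev polynomials of the second kind, so its norm grows by a factor of at most $O(K)$. It therefore suffices to compute products and reciprocals to accuracy $n^{-C'}$, for a large constant $C'$.

Yarotsky's construction [23, Propositions 2 and 3] approximates multiplication on $[-M,M]^2$ within $\varepsilon$ by a ReLU network of bounded width and depth $O(\log(M^2/\varepsilon))$. The reciprocal is obtained from $O(\log n)$ terms of $\sum_j(1-q_i)^j$. These networks act at each node and are GNNs with constant frequency responses. The input $\mathbf 1$ supplies their biases. Stored features pass through a layer by the identity $x=\operatorname{ReLU}(x)-\operatorname{ReLU}(-x)$.

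The resulting GNN has bounded width and depth $O(K\log n)$. Its weights depend only on $(d,n,\epsilon,\lambda,h)$. ∎
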